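# Safe Online Bookmaking: Logarithmic Regret at Almost No Worst-Case Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online bookmaking with $K$ outcomes and $T$ rounds, the minimax bookmaker has the same regret, of order $\sqrt T$, on every sequence of single-outcome bets, however benign. We ask what a bookmaker gains by conceding $\varepsilon$ in the worst case. We characterize all such bookmakers exactly: they correspond to probability forecasters of the bets, and the polynomial that defines the Bellman-Pareto frontier evolves as a likelihood ratio. For any fixed $\varepsilon>0$, an efficient algorithm reduces the regret against i.i.d. bets of unknown law to $(2K-1+o(1))\ln T$, with probability tending to one. A strong converse shows that this constant is optimal, and we determine its dependence on $\varepsilon$ at every polynomial scale below $\sqrt T$. Against Markov bets, the same concession yields a linear profit at fair odds, whose optimal rate is given by an eigenvalue.

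## 1 Introduction

A bookmaker must survive a hostile gambler, but much of its business comes from a crowd of unrelated customers. It would like a single pricing rule that handles both.

The hostile case is the *online bookmaking* game of Bhatt, Ordentlich and Sabag (2025). In each of $T$ rounds, the bookmaker posts a probability vector $r_t$ on $K$ outcomes, and the gambler splits one unit of money according to $q_t$. The bookmaker's loss is its largest liability, $\max_k\sum_t q_t(k)/r_t(k)$, and its regret is the loss minus $T$. Bhatt et al. solved the case $K=2$. Tal and Sabag (2025) solved every $K$, and showed that the optimal loss satisfies
$$L^\star_{T,K}=T+(\beta_K+o(1))\sqrt T,$$
where $\beta_K$ is the largest root of the Hermite polynomial $\mathrm{He}_K$.

Their algorithm is *opportunistic*: it lowers its loss when the gambler splits a bet. It gains nothing from a *decisive* gambler, who backs one outcome per round. A stream of independent customers is therefore paid exactly what the worst adversary is paid, and no minimax bookmaker can avoid this. We show that an arbitrarily small relaxation of minimax optimality changes the picture, and we compute by how much.

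Exploiting an opponent under a cap on the worst case is called safe exploitation in game theory (McCracken and Bowling, 2004; Ganzfried and Sandholm, 2015; Müller et al., 2025), and we borrow the term *$\varepsilon$-safe* from there. For binary prediction, Cover (1965) characterized the achievable loss profiles, and Kapralov and Panigrahy (2011) showed how much a tiny concession can buy. Best-of-both-worlds algorithms typically keep the worst-case regret only up to a multiplicative factor (de Rooij et al., 2014; Koolen et al., 2016; Banerjee et al., 2024). These results concern bounded scalar losses, whereas the bookmaking loss is a maximum of unbounded sums.

Stochastic models of bookmaking (Lorig et al., 2021; Zhu et al., 2024) carry no adversarial guarantee. The closest idea to ours is due to Bhatt et al., who observed that a good bookmaker yields a universal code, while a good code can be a very poor bookmaker. Our first theorem gives the exact correction that turns any code into a safe bookmaker.

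**Contributions**

- We parametrize all $\varepsilon$-safe bookmakers, for every $T$, $K$ and $\varepsilon$.
- We give an $\varepsilon$-safe algorithm whose regret against an i.i.d. gambler is at most $(2K-1+o(1))\ln T$ in probability, in place of $\beta_K\sqrt T$.
- We prove a matching strong converse, and find the optimal constant when $\varepsilon=T^a$ for every $a<1/2$.
- We determine the optimal loss rate against a Markov gambler.

**Paper Structure.** Section 2 defines the problem, Section 3 states the results, Section 4 develops the main tools, and Section 5 concludes. The two longer proofs are in the appendices.

## 2 Problem Setting

### 2.1 Preliminaries

**Notation.** Fix $K\ge2$. The simplex in $\mathbb R^K$ is $\Delta$, its center is $u$, and its vertices are $\mathbf e_k$. We write $\oslash$ for entrywise division, $\succeq$ for the entrywise order, and $\|\cdot\|$ for the maximum norm. Relative entropy is $\mathrm{KL}(p\|r)$, and $\chi^2(p\|r)=\sum_kp(k)^2/r(k)-1$. We set $a^\pm=\max(\pm a,0)$ and $\Lambda=\ln T$.

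Asymptotic statements refer to $T\to\infty$ with $K$ and the gambler's law fixed. Constants $c,C>0$ do not depend on $T$. The abbreviation w.h.p. means with probability tending to one, and $O_P,o_P$ denote orders in probability.

### 2.2 Problem Formulation

The odds $r_t\in\Delta$ have positive entries and are a function of $q_1,\dots,q_{t-1}$. The state and the realized regret are
$$s_t=\sum_{i\le t}q_i\oslash r_i,\qquad \mathrm{Reg}_T=\max_ks_T(k)-T.$$
For a decisive bet we write $q_t=\mathbf e_{k_t}$.

Let $\mathcal V_H(s)$ be the optimal worst-case loss from state $s$ with $H$ rounds left, so that $L^\star_{T,K}=\mathcal V_T(0)$. With $\partial=\sum_k\partial_k$, define
$$\mathcal D_H(v)=(1-\partial)^H\prod_{k=1}^Kv(k),\qquad \mathcal P_{H,j}(z)=\Big(1-\frac{d}{dz}\Big)^Hz^j.$$
These are the polynomials of Tal and Sabag, written in the operator form of Marcus, Spielman and Srivastava (2015). Note that $\mathcal D_H$ is affine in each coordinate. We use the following result.

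**Theorem (Tal and Sabag, 2025).** *The function $\mathcal V_H$ is convex and nondecreasing, and $\mathcal V_H(s+z\mathbf 1)=\mathcal V_H(s)+z$. Moreover, $\mathcal V_H(s)$ is the largest real root of $z\mapsto\mathcal D_H(z\mathbf 1-s)$.*

### 2.3 Safe Bookmaking Strategy

**Definition (Safe Bookmaker).** A bookmaker is *$\varepsilon$-safe* if its loss is at most $\ell=L^\star_{T,K}+\varepsilon$ for every betting sequence, decisive or not. Its *residual vector* is $v_t=\ell\mathbf 1-s_t$.

Our question is the following.

> *How small can the regret of an $\varepsilon$-safe bookmaker be when the gambler is decisive but random?*

## 3 Main Results

In round $t$, with $H=T-t+1$ rounds left, define the *floor* and its mass by
$$\rho_t(k)=\frac{\partial_k\mathcal D_{H-1}(v_{t-1})}{\mathcal D_{H-1}(v_{t-1})},\qquad \sigma_t=\sum_k\rho_t(k).\tag{1}$$
When $\varepsilon=0$ and the bets are decisive, $\sigma_t=1$ and the floor is the optimal odds vector of Tal and Sabag. When $\varepsilon>0$, some probability mass is left over.

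> **Theorem A (All Safe Bookmakers).** Let $T\ge1$ and $\varepsilon>0$. A bookmaker is $\varepsilon$-safe if and only if, after every history,
> $$r_t=\rho_t+(1-\sigma_t)\pi_t\quad\text{for some }\pi_t\in\Delta.\tag{2}$$
> In that case, along every decisive sequence,
> $$\mathcal D_{T-t}(v_t)=\mathcal P_{T,K}(\ell)\prod_{i\le t}\frac{\pi_i(k_i)}{r_i(k_i)}.\tag{3}$$
> On decisive histories, (2) is a bijection between $\varepsilon$-safe bookmakers and probability laws on $[K]^T$, where $\pi_t$ is the conditional law of $k_t$.

Thus a safe bookmaker posts the floor and allocates the remaining mass according to a forecast. By (3), the polynomial then evolves like the wealth of a Kelly (1956) bettor who holds that forecast and bets at the posted odds.

**Remark 1 (Universal Coding).** Since $\mathcal D_0(v_T)\le\ell^K$ and $\mathcal P_{T,K}(\ell)\ge\varepsilon^K$, the cumulative log-loss of the odds exceeds that of the forecaster by at most $K\ln(\ell/\varepsilon)$, on every decisive sequence.

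### 3.1 The Optimal Regret Against an I.I.D. Gambler

Let $\hat p_t(k)=(1+\#\{i<t:k_i=k\})/(t-1+K)$ be Laplace's estimator. Split bets are counted fractionally.

**Algorithm 1: Safe Bookmaking.** *Input:* $K,T,\varepsilon$. For $t=1,\dots,T$, with $H=T-t+1$:

1. If $t\le\lceil T/2\rceil$, set $\pi_t=\hat p_t$. Otherwise set $\pi_t(k)\propto\hat p_t(k)\exp\big(s_{t-1}(k)/(H+\Lambda^{3/2})\big)$.
2. Compute the floor (1) and post the odds (2).

Each round takes $O(K^2)$ operations, since (1) involves the same polynomials as the algorithm of Tal and Sabag.

Let $\kappa(p)=\chi^2(p\|u)/\mathrm{KL}(p\|u)$, with $\kappa(u)=2$, and define
$$C^\star(p,a)=\begin{cases}2K-1-2a,&0\le a<1/2,\\ 2K-1+\kappa(p)\,|a|,&a<0.\end{cases}$$
Write $\mathbb P_p$ for the law of i.i.d. decisive bets with distribution $p$.

> **Theorem B (Logarithmic Regret).** Let $\varepsilon=T^{a+o(1)}$ with $a<1/2$. Algorithm 1 is $\varepsilon$-safe. For every $p$ in the interior of $\Delta$ and every $\delta>0$,
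> $$\mathbb P_p\big(\mathrm{Reg}_T\le(C^\star(p,a)+\delta)\ln T\big)\to1.$$

> **Theorem C (Strong Converse).** Let $\varepsilon=T^{a+o(1)}$ with $a<1/2$. For every sequence of $\varepsilon$-safe bookmakers and every $\delta>0$,
> $$\int_\Delta\mathbb P_p\big(\mathrm{Reg}_T\le(C^\star(p,a)-\delta)\ln T\big)\,dp\to0.$$

As in universal coding (Rissanen, 1984), the converse must allow exceptional values of $p$, because a bookmaker may be tuned to one of them.

For $K=2$ and $\varepsilon=0.01$, for example, Algorithm 1 never loses more than $T+\sqrt T+0.01$. Against an i.i.d. gambler it loses at most $T+(3+o(1))\ln T$ w.h.p.

**Remark 2 (Three Costs).** For fixed $\varepsilon$, the constant $2K-1$ is a sum of three terms: $K-1$ for learning $p$, $K-1$ for balancing the book, and $1$ for safety. If $p$ is known, both proofs apply with $\hat p_t\equiv p$ and give the constant $K$. Without a safety constraint, the converse applies with $\pi'_t=r_t$ in its Step 2 and gives $2K-2$, which Theorem B approaches as $a\to1/2$. Safety therefore costs $\ln T$, whatever the number of outcomes.

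### 3.2 Gamblers with Memory

Let the decisive bets form a Markov chain with a positive transition matrix $M$, with rows $M_i$ and stationary law $\mu$. Let $\lambda(M)$ be the largest eigenvalue of
$$G=\sum_i\mu(i)\sqrt{M_i}\sqrt{M_i}^{\,\top},$$
where square roots are entrywise. Since $G$ has trace one, $\lambda(M)<1$ unless all rows of $M$ are equal.

> **Theorem D (Markov Gamblers).** Every bookmaker has loss at least $\lambda(M)T-o_P(T)$. For every fixed $\varepsilon>0$, there is an $\varepsilon$-safe bookmaker, not depending on $M$, whose loss is $\lambda(M)T+o_P(T)$.

For a binary gambler who switches sides with probability $\alpha$, we get $\lambda=\frac12+\sqrt{\alpha(1-\alpha)}$. Any $\alpha\ne\frac12$ gives the bookmaker a linear profit with no overround.

## 4 Proofs and Key Ideas

### 4.1 The Floor

Define the *depth* of a residual vector by $d_H(v)=-\mathcal V_H(-v)$. It is concave and nondecreasing, $d_H(v+z\mathbf 1)=d_H(v)+z$, and $d_0(v)=\min_kv(k)$. Because the gambler may bet $q=r$, we have $d_H\le d_{H-1}-1$.

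**Lemma 1 (Geometry of the Floor).**

1. *If $d_H(v)\ge0$, then $\mathcal D_H(v)\ge d_H(v)^K$. If $d_H(v)=0$, then $\mathcal D_H(v)=0$.*
2. *Let $d_{H-1}(v)>0$, $\rho=\nabla\ln\mathcal D_{H-1}(v)$ and $\sigma=\sum_k\rho(k)$. Then $0<\rho(k)\le1/d_{H-1}(v)\le\sigma$, and*
$$\frac1{\rho(k)}=\max\{z:d_{H-1}(v-z\mathbf e_k)\ge0\},\qquad1-\sigma=\frac{\mathcal D_H(v)}{\mathcal D_{H-1}(v)}.$$
3. *The function $\ln\mathcal D_H$ is concave on $\{d_H>0\}$.*

*Proof.* By Rolle's theorem, $f\mapsto f-f'$ preserves real-rootedness. Hence $z\mapsto\mathcal D_H(v+z\mathbf 1)$ is monic and real-rooted, with largest root $-d_H(v)$. This gives part 1. Taking the logarithmic derivative for $H-1$ gives $\sigma\ge1/d_{H-1}(v)$.

For $z\ge0$, the function $d_{H-1}(v-z\mathbf e_k)$ is continuous and lies between $d_{H-1}(v)-z$ and $v(k)-z$. It therefore has a zero, which is at least $d_{H-1}(v)$. At any such zero,
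$$\mathcal D_{H-1}(v-z\mathbf e_k)=\mathcal D_{H-1}(v)(1-z\rho(k))\tag{4}$$
vanishes, so the zero is unique and equals $1/\rho(k)$. The formula for $1-\sigma$ restates $\mathcal D_H=(1-\partial)\mathcal D_{H-1}$.

For part 3, the set $\{d_{H-1}\ge0\}$ is convex, so $1/\rho(k)$ is a positive concave function of $v$. Thus $\sigma$ is convex. Now apply induction to $\ln\mathcal D_H=\ln\mathcal D_{H-1}+\ln(1-\sigma)$. ∎

*Proof of Theorem A.* A bookmaker is safe exactly when $d_{T-t}(v_t)\ge0$ after every history. This holds for $t=0$.

Suppose that $d_H(v_{t-1})\ge0$. Then $d_{H-1}(v_{t-1})\ge1$ and $\sigma_t\le1$. By Lemma 1 and the concavity of the depth, $d_{H-1}(v_{t-1}-q\oslash r_t)\ge0$ for all $q\in\Delta$ if and only if $r_t\succeq\rho_t$. This is equivalent to (2).

For a decisive bet on $k$, (4) gives
$$\mathcal D_{H-1}(v_t)=\mathcal D_{H-1}(v_{t-1})\frac{(1-\sigma_t)\pi_t(k)}{r_t(k)}=\mathcal D_H(v_{t-1})\frac{\pi_t(k)}{r_t(k)},$$
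which proves (3).

After a history of forecast probability zero, (3) gives $\sigma_t=1$, so $\pi_t$ is irrelevant. Every law on $[K]^T$ therefore determines one bookmaker. Conversely, (3) at $t=T$ recovers the law from the bookmaker. ∎

### 4.2 The Reserve

From now on the bets are decisive. For an $\varepsilon$-safe bookmaker with $0<\varepsilon=o(\sqrt T)$, define the centered state and the *reserve*
$$x_t=s_t-t\mathbf 1,\qquad Z_t=\frac{\mathcal D_{T-t}(v_t)}{\gamma_T}\ge0,\qquad\text{where }\gamma_T=\mathrm{He}_K'(\beta_K)\,T^{(K-1)/2}.$$

**Lemma 2 (Size of the Reserve).**

1. *If $\|x_t\|\le b\sqrt T$ with $b\ge1$, then $Z_t\le Cb^K\sqrt T$. If also $t<T$, then*
$$\mathcal D_{T-t-1}(v_t)\le Cb^KT^{K/2},\qquad\sigma_{t+1}Z_t\le Cb^K,\qquad|Z_{t+1}-Z_t|\le\frac{Cb^K}{r_{t+1}(k_{t+1})}.$$
2. *$Z_0=(1+o(1))\varepsilon$. If $t=o(T)$ and $\|x_t\|=o(\sqrt T)$, then*
$$r_{t+1}=\sigma_{t+1}(u+o(1))+(1-\sigma_{t+1})\pi_{t+1},\qquad\frac1{\sigma_{t+1}}=1+(1+o(1))Z_t.\tag{5}$$
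3. *$d_{T-t}((\ell-t)\mathbf 1)\ge\beta_Kt/(2\sqrt T)-C$. In particular, $Z_t\ge c\sqrt T$ if $t\ge T/2$ and $\|x_t\|=o(\sqrt T)$.*

*Proof.* The definitions give
$$\mathcal D_H(H\mathbf 1+w)=\sum_{S\subseteq[K]}\mathcal P_{H,K-|S|}(H)\prod_{k\in S}w(k),\qquad\sum_j\mathcal P_{H,j}(H)\frac{\zeta^j}{j!}=\big((1-\zeta)e^\zeta\big)^H.$$
Replacing $\zeta$ by $\zeta/\sqrt H$ shows that $H^{-j/2}\mathcal P_{H,j}(H)=\mathrm{He}_j(0)+O(H^{-1/2})$. Hence $H^{-K/2}\mathcal D_H(H\mathbf 1+\sqrt Hw)$ converges coefficientwise, at rate $H^{-1/2}$, to a symmetric polynomial that equals $\mathrm{He}_K(z)$ at $w=z\mathbf 1$. The roots of $\mathrm{He}_K$ are simple, so $L^\star_{H,K}=H+\beta_K\sqrt H+O(1)$.

Take $H=T-t$, so that $v_t=H\mathbf 1+(\ell-T)\mathbf 1-x_t$. In part 1, the expansion bounds $\mathcal D_H(v_t)$ and $\mathcal D_{H-1}(v_t)$ by $Cb^KT^{K/2}$, and $\partial_k\mathcal D_{H-1}(v_t)$ by $Cb^K\gamma_T$. In part 2, it gives $\partial_k\mathcal D_{H-1}(v_t)=(1+o(1))\gamma_T/K$. The claims follow from
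$$\frac1{\sigma_{t+1}}=1+\frac{\gamma_TZ_t}{\partial\mathcal D_{H-1}(v_t)},\qquad\gamma_T(Z_{t+1}-Z_t)=\partial\mathcal D_{H-1}(v_t)-\frac{\partial_k\mathcal D_{H-1}(v_t)}{r_{t+1}(k)},$$
where $k=k_{t+1}$. The estimate for $Z_0$ follows from the mean value theorem on $[L^\star_{T,K},\ell]$. For part 3, use $d_H((\ell-t)\mathbf 1)=\ell-t-L^\star_{H,K}$ and Lemma 1.1. ∎

Fix $p$ in the interior of $\Delta$, and split the state into a mean and an imbalance:
$$m_t=\langle p,x_t\rangle=\sum_{i\le t}\Big(\frac{p(k_i)}{r_i(k_i)}-1\Big),\qquad y_t=x_t-m_t\mathbf 1,\qquad A_t=\sum_kp(k)y_t(k)^2.$$
Then $m_T\le\mathrm{Reg}_T\le m_T+\|y_T\|$. A bet on $k$ at odds $r$ gives
$$A_{t+1}=A_t+\frac{2p(k)y_t(k)}{r(k)}+\frac{p(k)(1-p(k))}{r(k)^2}.\tag{6}$$

Put $T_1=\lceil T/\Lambda^3\rceil$. The next lemma says that the floor does little to increase the imbalance, and that a heavy floor reduces it.

**Lemma 3 (The Floor Pushes Inward).** *For large $T$, if $T_1/2\le t<T$ and $|m_t|\le\Lambda^2$, then $\|x_t\|\le C\sqrt T$. Moreover, with $g=\beta_Kt/(8\sqrt T)$,*
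$$\langle\rho_{t+1},y_t\rangle\ge\max\Big\{-\frac{K\|y_t\|}g,\ \ g\sigma_{t+1}-K\ln\frac Tt-C\Big\}.$$

*Proof.* Safety gives $v_t\succeq(T-t)\mathbf 1$, that is, $x_t\preceq(\ell-T)\mathbf 1$. Together with the bound on $m_t$, this bounds $\|x_t\|$.

Let $F=\ln\mathcal D_{T-t-1}$ and $\bar v=v_t+y_t=(\ell-t-m_t)\mathbf 1$. By Lemma 2.3, $d_{T-t-1}(\bar v)\ge2g$. Concavity of $F$ gives
$$\langle\rho_{t+1},y_t\rangle\ge\langle\nabla F(\bar v),y_t\rangle,\qquad\langle\rho_{t+1},y_t-g\mathbf 1\rangle\ge F(\bar v-g\mathbf 1)-F(v_t).$$
Apply Lemma 1.2 to the first inequality, and Lemmas 1.1 and 2.1 to the second. ∎

### 4.3 From Likelihood to Money

We use two standard maximal inequalities. Each may be applied between stopping times, and on any event on which its hypothesis holds.

- **(M1)** (Ville, Lenglart.) Let $X_t\ge0$ be adapted. If $X_0+\sum_t(\mathbb E[X_{t+1}-X_t\mid\mathcal F_t])^+=O_P(\nu)$, then $\max_tX_t=O_P(\nu)$.
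- **(M2)** Let $N$ be a martingale with $N_0=0$ and predictable variation $\langle N\rangle$. If $\langle N\rangle_T=O_P(\nu)$, then $\max_t|N_t|=O_P(\sqrt\nu)$. In all cases, $\max_t|N_t|/(1+\langle N\rangle_t)^{2/3}=O_P(1)$.

The last assertion follows by stopping $N$ before $\langle N\rangle$ exceeds $2^j$, applying Doob's inequality, and summing over $j$.

Under $\mathbb P_p$, write $\mathrm{KL}_t=\mathrm{KL}(p\|r_t)$ and $\chi_t=\chi^2(p\|r_t)$. By (3),
$$I_t=J_t+\ln\frac{Z_t}{Z_0},\qquad\text{where }I_t=\sum_{i\le t}\ln\frac{p(k_i)}{r_i(k_i)},\quad J_t=\sum_{i\le t}\ln\frac{p(k_i)}{\pi_i(k_i)}.\tag{7}$$
When the odds are bounded away from zero, $\mathrm{KL}_t$ and $\chi_t$ are both comparable to $\|r_t-p\|^2$, and
$$\chi_t=2\,\mathrm{KL}_t+O(\|r_t-p\|^3).\tag{8}$$

**Lemma 4 (Total Mispricing).** *Let $\tau$ be a random time with $\max_{t\le\tau,k}1/r_t(k)=O_P(1)$ and $I_\tau\le O_P(\Lambda)$. Then $\sum_{t\le\tau}\|r_t-p\|^2=O_P(\Lambda)$. Moreover, uniformly in $t\le\tau$,*
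$$I_t=\sum_{i\le t}\mathrm{KL}_i+o_P(\Lambda),\qquad m_t=\sum_{i\le t}\chi_i+o_P(\Lambda).$$

*Proof.* Let $E=\sum_{t\le\tau}\|r_t-p\|^2$. The displayed sums are the compensators of $I_t$ and $m_t$, and both martingale parts have variation $O_P(1)E$. By Pinsker's inequality and (M2), $2E\le I_\tau+O_P(1)(1+E)^{2/3}$. Thus $E=O_P(\Lambda)$, and (M2) gives the rest. ∎

In outline, Theorems B and C rest on the exchange rate in (8): one nat of $I_T$ costs two units of money. Learning $p$ contributes $\frac{K-1}2\Lambda$ nats to (7), and so does steering $y_t$ to zero. Raising the reserve from $\varepsilon$ to $\sqrt T$ contributes $\ln(\sqrt T/\varepsilon)$ nats. While the reserve is far below one, (5) pins the odds at $u$, and the exchange rate is $\kappa(p)$ instead.

The safety mechanism is a form of Doob's $h$-transform. The steering resembles self-adjusting prices in revenue management (Jasin, 2014).

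### 4.4 Proof of Theorem D

Write $\lambda=\lambda(M)$, and let $\psi$ be the positive unit eigenvector of $G$. As in Schur's test, put
$$g_i=\langle\psi,\sqrt{M_i}\rangle,\qquad r^*_i(k)=\psi(k)\sqrt{M_i(k)}/g_i.$$
We ignore the first round, which does not affect the rates.

*Lower bound.* The loss is at least $\sum_k\psi(k)^2s_T(k)=\sum_t\psi(k_t)^2/r_t(k_t)$. With $i=k_{t-1}$, convexity of $1/z$ gives
$$\frac{\psi(k)^2}{r_t(k)}\ge\psi(k)^2\Big(\frac2{r_i^*(k)}-\frac{r_t(k)}{r_i^*(k)^2}\Big).$$
The right side is bounded, and its mean under $M_i$ is $g_i^2$ for every $r_t$. Since $\sum_i\mu(i)g_i^2=\lambda$, the claim follows from (M2) and the ergodic theorem.

*Upper bound.* Under the odds $r^*_{k_{t-1}}$, liability $k$ grows at rate
$$\sum_i\mu(i)M_i(k)/r_i^*(k)=(G\psi)(k)/\psi(k)=\lambda.$$
To reach these odds safely, first use (2) with $\pi_t$ equal to Laplace's estimate of the row $M_{k_{t-1}}$. Switch at the first $t\ge n=\lceil T^{1/4}\rceil$ with $\sigma_t\le1/\Lambda$. At the switch, compute $r^*$ from the estimated matrix. From then on, post these odds whenever they dominate the floor, and otherwise use (2) with $\pi_t=u$.

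This bookmaker is safe by Theorem A, which settles the case $\lambda=1$. Suppose that $\lambda<1$, so that some row $M_i$ differs from $u$.

Until the switch or round $2n$, whichever comes first, induction using (5) shows that the reciprocal odds are $O_P(1)$ and that $\|x_t\|=O_P(n)$. On any sequence, the log-loss of Laplace's estimator exceeds that of the true row by $O(\Lambda)$. Lemma 4 and (7), with $p$ replaced by the current row, therefore give $\sum_t\|r_t-M_{k_{t-1}}\|^2=O_P(\Lambda)$. If there were no switch by round $2n$, then by (5), w.h.p. at least $cn$ visits to $i$ would each contribute $c/\Lambda^2$ to this sum. Hence the switch occurs by round $2n$ w.h.p.

At the switch, the depth is at least $\Lambda$ by Lemma 1.2, and the estimated odds are $r^*+o_P(1)$. Under these odds, every coordinate of $x_t$ has negative long-run drift, so it rises by at most $O_P(1)$ afterwards. Since $d_{H-j}(v-j\mathbf 1)\ge d_H(v)$, the depth stays above $\Lambda-O_P(1)$. By Lemma 1.2, w.h.p. the floor never binds. ∎

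## 5 Conclusions

We described all bookmakers within $\varepsilon$ of the minimax loss, and determined the best regret they can achieve against a random gambler. Exact minimax optimality costs order $\sqrt T$ against an i.i.d. crowd, while optimality to within any fixed amount costs only an additional $\ln T$. Our upper bounds hold in probability, and we have not proved the corresponding logarithmic bound in expectation. Gamblers whose random bets respond to the odds are a natural next case, and Theorem A applies to them unchanged.

**Appendix Structure.** Appendix A lists facts about Laplace's estimator. Appendices B and C prove Theorems B and C.

## Appendix A. Preliminaries

Put $t_0=\lceil\Lambda^{10}\rceil$ and $\omega=\ln\Lambda$. The following standard facts hold under $\mathbb P_p$ for interior $p$.

- **(L1)** Almost surely $\inf_{t,k}\hat p_t(k)>0$. Also, $\mathbb E\|\hat p_t-p\|^j=O(t^{-j/2})$ for $j=2,3$.
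- **(L2)** W.h.p., $\|\hat p_t-p\|\le\Lambda^{-4}$ for all $t_0<t\le T$, and $\|\hat p_{t+1}-p\|\le\omega/\sqrt t$ for all $T_1/2\le t\le T$. The first bound follows from Hoeffding's inequality. The second follows from Kolmogorov's inequality on $O(\omega)$ dyadic blocks.
- **(L3)** The sum $\sum_{i\le t}\ln(p(k_i)/\hat p_i(k_i))$ never exceeds $(K-1)\ln(t+1)$. By Stirling's formula, it equals $\frac{K-1}2\ln t+O_P(1)$ for deterministic $t$.

## Appendix B. Proof of Theorem B

Safety follows from Theorem A.

**Step 1: The early rounds.** Let $\tau_1$ be the first $t$ with $\|x_t\|>\sqrt{T/\Lambda}$, capped at $T_1$. Up to round $\tau_1$, (5) holds with $\pi_t=\hat p_t$, so the reciprocal odds are $O_P(1)$ by (L1). By (7), (L3) and Lemma 2.1, $I_{\tau_1}\le O_P(\Lambda)$. Hence Lemma 4 applies.

The drift of $x_t$ is $p\oslash r_t-\mathbf 1$. Cauchy–Schwarz and (M2) now give
$$\|x_{\tau_1}\|=O_P(\sqrt{T_1\Lambda})=O_P(\sqrt T/\Lambda).$$
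So $\tau_1=T_1$ w.h.p. Since $\rho_t-\sigma_tp=(r_t-p)-(1-\sigma_t)(\hat p_t-p)$, we also obtain
$$\sum_{t\le T_1}\|\rho_t-\sigma_tp\|^2=O_P(\Lambda).\tag{9}$$

**Step 2: The reserve grows.** Let $\tau^*$ be the first $t\ge T_1/2$ with $Z_t\ge\sqrt T/\Lambda^6$. We claim that $\tau^*\le T_1$ w.h.p.

Otherwise, (5) gives $\sigma_{t+1}\ge c\Lambda^6/\sqrt T$ for all $T_1/2\le t<T_1$. Lemma 4 gives $|m_t|\le\Lambda^2$ w.h.p., so Lemma 3 yields
$$\langle\rho_{t+1}-\sigma_{t+1}p,y_t\rangle=\langle\rho_{t+1},y_t\rangle\ge c\Lambda^3.$$
As $\|y_t\|\le C\sqrt T$, the sum in (9) is then at least $c\Lambda^3$. This has vanishing probability.

**Step 3: The exchange rate.** We show that
$$\sum_{t\le T_1}(\chi_t-2\,\mathrm{KL}_t)=(\kappa(p)-2)a^-\Lambda+o_P(\Lambda).\tag{10}$$

If $p=u$, then $\|r_t-p\|\le o(1)+\|\hat p_t-p\|$. Hence
$$\sum_{t\le T_1}\|r_t-p\|^3\le o(1)\sum_{t\le T_1}\|r_t-p\|^2+8\sum_{t\le T_1}\|\hat p_t-p\|^3=o_P(\Lambda),$$
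and (8) gives (10).

Let $p\ne u$. Then (5) and (9) give $\sum_{t\le T_1}\sigma_t^2=O_P(\Lambda)$. Let $\tau_+$ be the first $t\ge t_0$ with $Z_t\ge\Lambda^2$. Since $Z_t<\Lambda^2$ forces $\sigma_{t+1}\ge c\Lambda^{-2}$, we have $\tau_+\le2t_0$ w.h.p.

Consider $\tau_+\le t<T_1$ with $Z_t\ge1$, and write $\pi=\pi_{t+1}$ and $r=r_{t+1}$. By (3), (5) and (L2),
$$\mathbb E\Big[\frac1{Z_{t+1}}-\frac1{Z_t}\,\Big|\,\mathcal F_t\Big]=\frac1{Z_t}\sum_k\frac{(p(k)-\pi(k))(r(k)-\pi(k))}{\pi(k)}\le C\Lambda^{-4}\sigma_{t+1}^2.$$
Apply (M1) with $\nu=\Lambda^{-2}$, stopping when $Z_t<\Lambda$. It follows that w.h.p. $Z_t\ge\Lambda$ throughout $[\tau_+,T_1]$. In the rounds after $\tau_+$ we therefore have $r_t=p+o(1)$, and they contribute $o_P(\Lambda)$ to (10).

For $t\le\tau_+$, (L3) and (M1) give $|J_t|=O_P(\omega)$, and Lemma 2.1 gives $Z_t\le Z_0+O_P(t_0)$. There are two cases.

- If $a\ge0$, then $I_{\tau_+}\le o_P(\Lambda)$ by (7). By Lemma 4, these rounds contribute $o_P(\Lambda)$.
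- If $a<0$, let $\tau_-\le\tau_+$ be the first $t$ with $Z_t\ge1/\Lambda$. By (7), both $I_{\tau_-}$ and $I_{\tau_+}$ equal $|a|\Lambda+o_P(\Lambda)$. The rounds between these times therefore contribute $o_P(\Lambda)$. Up to $\tau_-$, (5) gives $r_t=u+o(1)$, so $\chi_t=(\kappa(p)+o(1))\mathrm{KL}_t$.

This proves (10).

**Step 4: Balancing the book.** Put $n=\lceil T/2\rceil$, $h_t=T-t+\Lambda^{3/2}$ and $B_t=A_t/h_t$. Let $\tau$ be the first $t\ge\tau^*$ at which one of the conditions
$$Z_t\ge T^{1/3},\qquad|m_t|\le\Lambda^2,\qquad B_t\le\Lambda^{5/4},\qquad\|\hat p_{t+1}-p\|\le\omega/\sqrt t\tag{11}$$
fails, capped at $T$. If $\tau^*>T_1$, set $\tau=T_1$.

For $\tau^*\le t<\tau$, Lemmas 3 and 2.1 give $\|x_t\|\le C\sqrt T$ and $\sigma_{t+1}\le CT^{-1/3}$. Also, $\|y_t\|/h_t\le C\Lambda^{-1/8}$. Thus $\pi_{t+1}$ and $r_{t+1}$ both equal $p+o(1)$, uniformly.

Fix $n\le t<\tau$ and drop the time indices. The algorithm gives
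$$\pi(k)=p(k)\big(1+y(k)/h\big)+O\big(\omega/\sqrt T+A/h^2\big).\tag{12}$$
By (6) and the entrywise identity $p^2/r=2p-r+(p-r)^2/r$,
$$\mathbb E[A_{t+1}\mid\mathcal F_t]=A-2\langle r,y\rangle+O(\|y\|\,\|r-p\|^2)+K-1+o(1).$$
Lemma 3 and (12) give
$$\langle r,y\rangle\ge(1-o(1))\frac Ah-C\omega\sqrt{\frac AT},\qquad\|y\|\,\|r-p\|^2\le C\sqrt{\frac AT}+o(1)\frac Ah.$$
Use $2\omega\sqrt{A/T}\le A/(\omega h)+\omega^3h/T$ and divide by $h_{t+1}=h-1$. For a deterministic $\eta=o(1)$, we obtain
$$\mathbb E[B_{t+1}-B_t\mid\mathcal F_t]\le\frac{K-1+\eta-(1-\eta)B_t}{h_t-1}+\frac{C\omega^3}T.\tag{13}$$

We have $B_n\le C$ on $\{\tau\ge n\}$, and (13) has three consequences.

1. The positive terms in (13) sum to $O(\Lambda)$. By (M1), $\max_{n\le t\le\tau}B_t=O_P(\Lambda)$.
2. Induction on $t\ge n$ gives $\mathbb E[B_t\mathbb 1\{\tau\ge t\}]\le C\omega^3$.
3. By (6) and consequence 2, the martingale part of $B_t$ has variation at most $C\sum_t(B_t/h_t+h_t^{-2})=O_P(\omega^3\Lambda)$. Summing (13) and using (M2) gives
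$$\sum_{n\le t<\tau}B_t/h_t\le(K-1)\Lambda+o_P(\Lambda).$$

For $\tau^*\le t<\tau$, (11) and (12) imply
$$\chi^2(p\|\pi_{t+1})\le(1+o(1))\frac{B_t}{h_t}\mathbb 1\{t\ge n\}+\frac{C\omega^3}t.\tag{14}$$
Combine (14) with consequence 3, (M2), and (8) applied to $\pi_{t+1}$. This gives
$$J_\tau-J_{\min(n,\tau)}\le\tfrac{K-1}2\Lambda+o_P(\Lambda).\tag{15}$$

**Step 5: W.h.p. $\tau=T$.** It suffices to show that w.h.p. all four conditions in (11) hold at time $\tau$.

The fourth holds by (L2). The third holds by consequence 1, or by $\|x_\tau\|\le C\sqrt T$ if $\tau<n$. By (7), (15), (L3) and Lemma 2.1, $I_\tau\le O_P(\Lambda)$. Lemma 4 then gives the second condition.

For the first condition, suppose that $T-\tau<T_1$. The second and third conditions give $\|x_\tau\|=o(\sqrt T)$, so $Z_\tau\ge c\sqrt T$ by Lemma 2.3.

Now suppose that $T-\tau\ge T_1$. By (3) and Cauchy–Schwarz,
$$\mathbb E\big[\sqrt{Z_t/Z_{t+1}}\mid\mathcal F_t\big]=\sum_kp(k)\sqrt{\frac{r_{t+1}(k)}{\pi_{t+1}(k)}}\le\exp\big(\tfrac12\chi^2(p\|\pi_{t+1})\big).$$
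By (M1),
$$\ln Z_\tau\ge\ln Z_{\tau^*}-\sum_{\tau^*\le t<\tau}\chi^2(p\|\pi_{t+1})-O_P(1).$$
Here $h_t\ge T_1$, so the sum is $O_P(\omega^4)$ by (14) and consequence 2. Hence $\ln Z_\tau\ge\Lambda/2-o_P(\Lambda)$, as required.

**Step 6: The regret.** By (7), (15), (L3) and Lemma 2,
$$I_T\le\big(K-1+\tfrac12-a\big)\Lambda+o_P(\Lambda).$$
After round $T_1$ we have $r_t=p+o(1)$. Lemma 4, (8) and (10) therefore give
$$m_T=2I_T+(\kappa(p)-2)a^-\Lambda+o_P(\Lambda)\le C^\star(p,a)\Lambda+o_P(\Lambda).$$
Finally, consequence 2 gives $\|y_T\|=O_P(\omega^{3/2}\Lambda^{3/4})=o_P(\Lambda)$. ∎

## Appendix C. Proof of Theorem C

Draw $p$ uniformly from $\Delta$, and then draw the bets from $\mathbb P_p$. Almost surely, $p$ is interior and differs from $u$. Every estimate except (18) is proved for fixed $p$, and passes to the joint law by dominated convergence.

We work on the event $\{\mathrm{Reg}_T\le C^\star(p,a)\Lambda\}$, and show that on it $m_T\ge C^\star(p,a)\Lambda-o_P(\Lambda)$. Write $m_T=\sum_tf_t$, where $f_t=p(k_t)/r_t(k_t)-1$.

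**Step 1: A priori bounds.** Since $f_t\ge\ln(p(k_t)/r_t(k_t))$,
$$\mathbb E[e^{-f_t/2}\mid\mathcal F_{t-1}]\le\sum_k\sqrt{p(k)r_t(k)}\le e^{-\|r_t-p\|^2/8}.$$
So for any predictable set $S$ of rounds, with probability at least $1-e^{-z}$,
$$\sum_{t\in S}f_t\ge\frac14\sum_{t\in S}\|r_t-p\|^2-2z.\tag{16}$$
Apply (16) to all intervals with $z=3\Lambda$. Since $m_T\le\max_kx_T(k)\le C\Lambda$, w.h.p.
$$\sum_t\|r_t-p\|^2\le C\Lambda,\qquad\max_t\frac1{r_t(k_t)}\le C\Lambda,\qquad\|x_T\|\le C\Lambda.$$

Call round $t$ *regular* if $t>t_0$ and $\|r_t-\hat p_t\|\le1/\Lambda$. This property is predictable and does not involve $p$. Write $\sum'$ for a sum over regular rounds.

By (L2), w.h.p. $r_t=p+o(1)$ in regular rounds, and only $O(\Lambda^3)$ rounds after $t_0$ are irregular. The irregular rounds together move $x_t$ by $O(\Lambda^{11})$. By (8) and (M2), over any fixed interval of rounds,
$$\sum\nolimits'f_t=\sum\nolimits'\chi_t+o_P(\Lambda)=2\sum\nolimits'\ln\frac{p(k_t)}{r_t(k_t)}+o_P(\Lambda).\tag{17}$$

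Put $n=T-T_1$. Bound the drift of $x_t$ in regular rounds by Cauchy–Schwarz, and its martingale part by (M2). This gives
$$\max_t\|x_t\|=O_P(\sqrt{T\Lambda}),\qquad\|x_T-x_n\|=O_P(\sqrt{T_1\Lambda}).$$
In particular, $\|x_n\|=o_P(\sqrt T)$. By Lemma 2, w.h.p. $Z_n\ge c\sqrt T$, and $|Z_t-Z_{t-1}|\le C\Lambda^{K+1}$ for all $t$.

**Step 2: Learning and safety.** Let $Y_t=Z_t+\Lambda^{K+12}$. The $O(\Lambda^{10})$ irregular rounds change $\ln Y_t$ by $o(1)$ in total. Therefore
$$\sum_{t\le n}\nolimits'\ln\frac{Y_t}{Y_{t-1}}\ge\big(\tfrac12-a^+-o(1)\big)\Lambda.$$

Let $\pi_t$ be the bookmaker's forecast from Theorem A, and define the probability vector
$$\pi'_t=\big(Z_{t-1}\pi_t+\Lambda^{K+12}r_t\big)/Y_{t-1}.$$
By (3), $\pi'_t(k_t)/r_t(k_t)=Y_t/Y_{t-1}$.

Under the joint law, the conditional distribution of $k_t$ given the earlier bets is $\hat p_t$. Hence the product of $\pi'_t(k_t)/\hat p_t(k_t)$ over regular rounds $t\le n$ has mean one. Markov's inequality, used as in Barron (1985), gives
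$$\sum_{t\le n}\nolimits'\ln\frac{\hat p_t(k_t)}{\pi'_t(k_t)}\ge-O_P(1).\tag{18}$$
By (L2) and (L3), also
$$\sum_{t\le n}\nolimits'\ln\frac{p(k_t)}{\hat p_t(k_t)}\ge\frac{K-1}2\Lambda-o_P(\Lambda).$$
Adding these three lower bounds and applying (17), we obtain
$$\sum_{t\le n}\nolimits'f_t\ge(K-2a^+)\Lambda-o_P(\Lambda).\tag{19}$$

**Step 3: Balancing.** Let $x'_t$ be the sum of the increments of $x$ over the regular rounds up to $t$. Define $A'_t$ from $x'_t$ as $A_t$ was defined from $x_t$. Put $h_t=T-t+\Lambda^{22}$ and $B'_t=A'_t/h_t$. By Step 1, $B'_T=O(1)$. In irregular rounds, $B'_t$ does not decrease.

If round $t+1$ is regular, (6) and Cauchy–Schwarz give
$$\mathbb E[A'_{t+1}\mid\mathcal F_t]\ge A'_t-(2+o(1))\sqrt{A'_t\chi_{t+1}}+K-1-o(1).$$
Fix $\theta\in(0,1)$. The inequality $2\sqrt{A\chi}/h\le\theta A/h^2+\chi/\theta$ then yields
$$\mathbb E[B'_{t+1}-B'_t\mid\mathcal F_t]\ge\frac{K-1-o(1)}{h_t}+(1-\theta-o(1))\frac{A'_t}{h_t^2}-\frac{1+o(1)}\theta\chi_{t+1}.$$

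Sum over the regular rounds after $n$. The martingale part has variation at most $C\sum'(A'_t+1)/h_t^2$, so by (M2) the middle term absorbs it up to $O_P(1)$. Moreover, $\sum'1/h_t=(1-o(1))\Lambda$. With (17), this gives
$$\sum_{t>n}\nolimits'f_t\ge\theta(K-1)\Lambda-o_P(\Lambda).\tag{20}$$

**Step 4: A very small reserve.** Suppose that $a<0$, and let $n_0=\lfloor\theta|a|\Lambda/\mathrm{KL}(p\|u)\rfloor$. For large $T$ we have $n_0\le t_0$. Let $\tau$ be the first $t$ with $Z_t\ge1/\Lambda$, capped at $n_0$.

Up to round $\tau$, (5) gives $r_t=u+o(1)$. By the law of large numbers, $I_\tau\le\theta|a|\Lambda+o_P(\Lambda)$. Since $e^{-J_t}$ is a nonnegative martingale, (3) and (M1) give
$$Z_\tau\le T^{-(1-\theta)|a|+o_P(1)}.$$
Thus $\tau=n_0$ w.h.p., and the law of large numbers gives
$$\sum_{t\le n_0}f_t=n_0\,\chi^2(p\|u)+o_P(\Lambda)=\theta\kappa(p)|a|\Lambda+o_P(\Lambda).\tag{21}$$

**Step 5: The regret.** The sets of rounds in (19), (20) and (21) are disjoint. By (16), the remaining rounds contribute at least $-O_P(1)$. Therefore
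$$\mathrm{Reg}_T\ge m_T\ge\big(K-2a^++\theta(K-1)+\theta\kappa(p)a^-\big)\Lambda-o_P(\Lambda).$$
Letting $\theta\to1$ completes the proof. ∎
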